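# Optimal Generalization Bounds and the Effective Dimension of Neural Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural oscillators learn a forced system $x''=g(x,x',u)$, $y=h(x)$, from input–output records. This study determines how small their mean-square generalization error can be. Suppose the system has $r\ge2$ degrees of freedom, $p$ Lipschitz inputs, and a force and readout of Hölder smoothness $\alpha\ge1$. For stable systems and $N$ noiseless records of any length $T$, the minimax error has order $TN^{-2\alpha/d}$ when $2\alpha<d$, where $d=2r+p-1$. This is one less than the number of arguments of the force. For one degree of freedom on a unit time interval, without stability, the dimension is fractional: $d=p+1+1/(\alpha+2)$. A single-input oscillator with a Lipschitz force therefore has the exact rate $N^{-6/7}$. The upper bounds need one output value per record, while the lower bounds hold even if every state trajectory is observed. Uniform covering numbers cannot detect these dimensions. For Barron forces, the optimal error is $T/N$, compared with the previous bound $T^{8/7}N^{-1/7}$.

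**Keywords:** Neural oscillator; Minimax lower bound; Metric entropy; Occupation time; Lipschitz regularization; Wasserstein-1 distance

## 1. Introduction

Predicting the response of a nonlinear structure to a random load from a limited number of records is a basic engineering task. Neural oscillators (Lanthaler et al., 2023) approach it with a second-order ordinary differential equation (ODE) and multilayer perceptrons (MLPs). Huang et al. (2025), building on Hanson and Raginsky (2020), bounded their approximation error for stable systems with Barron forces. Huang et al. (2026) added a generalization bound. If the weight bound is treated as a constant and logarithms are ignored, their Theorem 2 gives the error $T/w_{\max}+w_{\max}^{5/2}T^{3/2}N^{-1/2}$ at width $w_{\max}$. The best width yields $T^{8/7}N^{-1/7}$. They recommend constraining the Lipschitz constants of the MLPs and leave lower bounds open.

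Upper bounds for other continuous-time models were derived by Hanson et al. (2021), Marion (2023), and Bleistein and Guilloux (2023). Ziemann et al. (2022) obtained optimal nonparametric rates in discrete time with observed states. Pan and Bölcskei (2026) estimated the entropy of autonomous ODEs in a worst-case distance. Two works are closest to the present one. Schötz and Siebel (2024) proved lower bounds for recovering an autonomous vector field from observed states, including a term governed by the gaps between trajectories. Koltchinskii et al. (2007) estimated one integral curve from direct noisy measurements of a vector field and found that integration saves a dimension in the variance. Here the state is hidden, the inputs are infinite-dimensional, and trajectories may stop or revisit a point many times. To the author's knowledge, optimal rates were not known in this setting.

Section 2 introduces the system classes. Section 3 states the results and their supporting lemmas. Section 4 constructs two families of extremal systems. The remaining proofs are in Appendix A.

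**Notations:** $|\cdot|$ is the Euclidean norm, $e_1$ is the first coordinate vector, and $\|a\|_{n,\rho}=(n^{-1}\sum_{i\le n}|a_i|^\rho)^{1/\rho}$. The $\varepsilon$-entropy of a set is the logarithm of the least number of $\varepsilon$-balls covering it. Positive constants $c,C$ may change between occurrences. They depend only on the parameters $r,p,q,\alpha,M,\Omega,\tau$ below, and never on $N,T,\mu,n$ or $\rho$. Two-sided bounds with such constants are written $\asymp$.

## 2. Neural Oscillator

Consider the system

$$x''=g(x,x',u),\qquad y=h(x),\qquad x(0)=x'(0)=0,\tag{1}$$

with $x\in\mathbb R^r$, $u\in\mathbb R^p$ and $y\in\mathbb R^q$. When $g$ and $h$ are ReLU MLPs, this is the neural oscillator of Huang et al. (2026), with a readout that ignores its additional arguments $u(0)$ and $t$. Write $v=x'$, $z=(x,v)$ and $\xi=(x,v,u)\in\mathbb R^D$, where $D=2r+p$. The flow of $z$ from time $s$ to time $t$ is $\varphi^{g,u}_{s,t}$.

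**Assumption 1:** $T\ge1$, and $K$ is the set of 1-Lipschitz inputs $u:[0,T]\to[-1,1]^p$. The input law $\mu$ is any Borel probability measure on $K$.

**Assumption 2:** $g,h\in\mathcal H^\alpha$, where $\alpha\ge1$. With $k=\lceil\alpha\rceil-1$ and $M\ge1$, a map $f$ belongs to $\mathcal H^\alpha$ if $|f(0)|\le M$, $f$ is $M$-Lipschitz, and its derivatives of order $k$ are $(\alpha-k)$-Hölder with constant $M$.

**Assumption 3:** For every $u\in K$, the state in Eq. (1) stays in a fixed compact box $\Omega$. For a fixed $\tau\ge1$,

$$|\varphi^{g,u}_{s,s+\tau}(z)-\varphi^{g,u}_{s,s+\tau}(\tilde z)|\le\tfrac14|z-\tilde z|\qquad(z,\tilde z\in\Omega,\ 0<s\le T-\tau).\tag{2}$$

If $T\le\tau$, Eq. (2) is void and no stability is assumed.

**Definition 1:** $\mathcal S^\alpha$ is the class of operators $u\mapsto y$ satisfying Assumptions 2 and 3. Its subclass $\mathcal S^\alpha_{\rm glob}$ requires Eq. (2) for all $z,\tilde z\in\mathbb R^{2r}$. The Barron class $\mathcal S^{\rm B}$ replaces Assumption 2 by the following condition. Each component $f$ of $g$ and $h$ satisfies $|f(0)|\le M$ and has, on every compact set, a representation

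$$f(\xi)=f(0)+\int(e^{\mathrm i\omega\cdot\xi}-1)\,\nu(d\omega),\qquad\int|\omega|\,|\nu|(d\omega)\le M.\tag{3}$$

**Remark 1:** The stability assumption of Huang et al. (2026, Definition 1) implies Eq. (2). Let $\beta_j$ be their stability functions. Subdividing the segment from $z$ to $\tilde z$ shows that the time-$t$ flow on $\Omega$ has Lipschitz constant at most $\sum_j\partial_z\beta_j(0^+,t)$. This function is nonincreasing and has integral $B_\beta$, so $\tau=\max(1,4B_\beta)$ works.

Define the *effective dimension*

$$d=\begin{cases}2r+p-1,&r\ge2,\\[2pt] p+1+\dfrac1{\alpha+2},&r=1.\end{cases}\tag{4}$$

**Informal Statement of Theorems 1 and 2:** *Every member of $\mathcal S^\alpha$ that fits the data has error $O(TN^{-2\alpha/d})$ when $2\alpha<d$. No learner does better if $r\ge2$, or if $r=T=1$.*

## 3. Optimal Generalization Bounds of the Neural Oscillator

Let $u_1,\dots,u_N$ be independent samples from $\mu$, with $N\ge2$. Let $t_1,\dots,t_N$ be independent uniform times in $[0,T]$. For a target $\Phi$ and a model $F$, define

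$$\ell(F)=\mathbb E_{u\sim\mu}\|Fu-\Phi u\|_{L^2}^2,\qquad \hat\ell(F)=\frac1N\sum_i\|Fu_i-\Phi u_i\|_{L^2}^2,$$

$$\hat\ell_1(F)=\frac TN\sum_i|Fu_i(t_i)-\Phi u_i(t_i)|^2.$$

The last loss uses one output value per record. The minimax error is

$$\mathcal R_N(\mathcal S)=\inf_{\hat F}\sup_{\mu}\sup_{\Phi\in\mathcal S}\mathbb E\,\ell(\hat F),$$

where $\hat F$ ranges over all learners based on the pairs $(u_i,\Phi u_i)$.

**Definition 2 (Occupation time):** An *arc of $g$* is a solution curve $\xi(s)$ of duration at most $\tau$, with input in $K$ and initial state in $\Omega$. By Grönwall's inequality, all arcs are $C$-Lipschitz and lie in a fixed cube $Q=[-R,R)^D$ with integer $R$. For $\eta=2^{-j}\le1$, let $\mathcal D_\eta$ be the partition of $Q$ into half-open cubes of side $\eta$. For $I\in\mathcal D_\eta$, let $\omega_I$ be the supremum, over the arcs of $g$, of the time spent in $I$.

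Lemma 1 identifies $d$ through occupation times. Lemmas 2–4 turn it into an entropy bound of order

$$H_\rho(\varepsilon)=\begin{cases}\rho\,\varepsilon^{-d/\alpha},&2\alpha<d,\\ \rho\,\varepsilon^{-2}\ln^2(2+1/\varepsilon),&2\alpha\ge d,\end{cases}\qquad 2\le\rho<\infty.$$

Lemma 5 converts entropy into generalization.

**Lemma 1:** *Every $g\in\mathcal H^\alpha$ satisfies $\sum_{I\in\mathcal D_\eta}\omega_I\le C\eta^{-d}$. If $r=1$, $T>\tau$, and Eq. (2) holds for all initial states, the sum is at most $C\eta^{-p-1}\ln^2(2/\eta)$.*

**Lemma 2:** *Let $P$ be a measure of mass at most one on the arcs of a fixed $g_0\in\mathcal H^\alpha$. The functionals $\xi\mapsto\int g(\xi(s))\,ds$, $g\in\mathcal H^\alpha$, have $\varepsilon$-entropy at most $CH_\rho(\varepsilon)$ in $L^\rho(P)$.*

**Lemma 3:** *For $i\le n$, fix $u_i\in K$, $\zeta_i\in\Omega$, and $[s_i,s_i+\tau_i]\subset[0,T]$ with $\tau_i\le\tau$. The vectors $(\varphi^{g,u_i}_{s_i,s_i+\tau_i}(\zeta_i))_i$, $g\in\mathcal H^\alpha$, have $\varepsilon$-entropy at most $CH_\rho(\varepsilon)$ in $\|\cdot\|_{n,\rho}$.*

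**Lemma 4:** *For any $n$ pairs $(u_i,t_i)\in K\times[0,T]$, the vectors $(Fu_i(t_i))_i$, $F\in\mathcal S^\alpha$, have $\varepsilon$-entropy at most $CH_\rho(\varepsilon)$ in $\|\cdot\|_{n,\rho}$.*

**Lemma 5:** *Let $\mathcal E$ be a countable class of measurable functions with values in $[0,b]$. Suppose its $\varepsilon$-entropy in $\|\cdot\|_{2N,\rho}$ is at most $H(\varepsilon)$ on any $2N$ points. Put*

$$\psi(\gamma)=\min\Big\{1,\ \inf_{\varepsilon>0}\Big[4\Big(\frac{3\varepsilon}{\gamma}\Big)^\rho+\frac{3H(\varepsilon)}N\Big]\Big\},\qquad\bar\psi=\int_0^b2\gamma\,\psi(\gamma)\,d\gamma.$$

*For any law $P$ with empirical measure $P_N$, the variable $Y=\sup_{e\in\mathcal E}(Pe^2-18P_Ne^2)$ satisfies $\mathbb E\exp[N(Y-\bar\psi)/(3b^2)]\le1$.*

**Theorem 1:** *Let $\Phi$ be any continuous operator on $K$ with outputs bounded by $B_\Phi$. With probability at least $1-\delta$, every $F\in\mathcal S^\alpha$ satisfies*

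$$\ell(F)\le18\,\hat\ell(F)+CT\Big(\Delta_N+\frac{\ln(1/\delta)}N\Big),\qquad\Delta_N=\begin{cases}N^{-2\alpha/d},&2\alpha<d,\\ N^{-1}\ln^4N,&2\alpha\ge d.\end{cases}\tag{5}$$

*Here $C$ may also depend on $B_\Phi$. The same statement holds with $\hat\ell_1$ in place of $\hat\ell$.*

**Remark 2:** The class $\mathcal S^1$ contains every ReLU oscillator of the form (1) that satisfies Assumption 3 and whose MLPs are $M$-Lipschitz and bounded by $M$ at the origin. Theorem 1 thus supports Lipschitz regularization with a bound independent of width, depth and weight magnitudes.

All lower bounds below assume $\Omega\supset[-2,2]^{2r}$, $M\ge M_0$ and $\tau\ge\tau_0$, where $M_0$ and $\tau_0$ depend only on $r,p,\alpha$.

**Theorem 2:** *The following bounds hold even for learners that know $\mu$ and $h$ and observe the complete state trajectory of every training record.*

*(a) For all $r\ge1$ and $T\ge1$, $\ \mathcal R_N(\mathcal S^\alpha_{\rm glob})\ge cT\,(N^{-2\alpha/(2r+p-1)}+N^{-1})$.*

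*(b) For $r=T=1$, $\ \mathcal R_N(\mathcal S^\alpha)\ge cN^{-2\alpha/d}$.*

**Corollary 1:** *Let $r\ge2$ and $T\ge1$, or let $r=T=1$. Then*

$$\mathcal R_N(\mathcal S^\alpha)\asymp TN^{-2\alpha/d}\qquad\text{if }2\alpha<d,$$

*and $cT/N\le\mathcal R_N(\mathcal S^\alpha)\le CT\ln^4N/N$ otherwise. If $r=1$ and $T>\tau$, then*

$$\mathcal R_N(\mathcal S^\alpha_{\rm glob})=TN^{-\min\{1,\,2\alpha/(p+1)\}+o(1)}.$$

*Each upper bound is attained by a ReLU neural oscillator selected from one output value per record.*

For $r=p=\alpha=T=1$, the rate is $N^{-6/7}$. Global stability removes the fractional part of the dimension and improves the exponent to $-1+o(1)$.

**Theorem 3:** *For $\mathcal S^{\rm B}$, Theorem 1 holds with $\Delta_N=1/N$. Moreover, $\mathcal R_N(\mathcal S^{\rm B})\asymp T/N$, and ReLU neural oscillators attain this rate.*

**Theorem 4:** *For small $\varepsilon$, the $\varepsilon$-entropy of $\mathcal S^\alpha$ in the norm $\sup_{u\in K}\|Fu\|_{L^\infty}$ has order $\varepsilon^{-D/\alpha}$.*

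**Remark 3:** Huang et al. (2026) cover their model class uniformly over $K$. By Theorem 4, every such cover of $\mathcal S^\alpha$ sees the full dimension $D$. Inserted into Lemma 5, it gives only $N^{-2\alpha/D}$ when $2\alpha<D$. The covers in Lemma 4 are smaller because they depend on the sampled inputs.

Finally, let $\Psi$ be an $L^2$-Lipschitz quantity of interest. Huang et al. (2026) bound the squared Wasserstein-1 distance between the laws of $\Psi(\Phi u)$ and $\Psi(\hat Fu)$ by $L_\Psi^2\ell(\hat F)$, so all the upper bounds above transfer to these laws. The next result matches them when $p=1$, $r\ge2$ and $\alpha<r$.

**Corollary 2:** *Let $p=1$. There are a law $\mu$ and a linear 1-Lipschitz map $\Psi:L^2\to\mathbb R^{D+1}$ such that every estimator $\hat\nu$ satisfies*

$$\sup_{\Phi\in\mathcal S^\alpha_{\rm glob}}\mathbb E\,W_1^2\big(\hat\nu,\operatorname{Law}\Psi(\Phi u)\big)\ge cTN^{-\alpha/r}.$$

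## 4. Extremal Systems

Both lower bounds use many inputs $u_a$ whose trajectories $\xi_a$ each spend substantial time in a region that no other trajectory visits. Precisely, there are time sets $E_a$ such that

$$|\xi_a(t)-\xi_{a'}(t')|\ge\eta\qquad(a\ne a',\ t\in E_a,\ t'\in[0,T]).\tag{6}$$

### 4.1. Case 1: Periodic motions of a stable chain

Let $g_0$ be the linear force defined by

$$(\partial_t+1)^2x_1=u_1,\qquad(\partial_t+1)^2x_i=x_{i-1}\quad(2\le i\le r),\tag{7}$$

where $u_1$ now denotes the first input coordinate. The coordinate $x_r$ is a flat output in the sense of Fliess et al. (1995). For a smooth 1-periodic function $f$ vanishing near the integers, the input $u_1=(\partial_t+1)^{2r}f$ produces $x_i=(\partial_t+1)^{2(r-i)}f$ from rest. Hold the other inputs constant. By triangularity, $\xi(t)$ is an invertible linear function of these constants and $f(t),\dots,f^{(2r)}(t)$.

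Choose a small $f$ whose only maximizer in $[0,1]$ is $1/2$, with $f''(1/2)<0$, and set the other inputs to zero. Its trajectory $\xi_0$ has $v_r'(1/2)\ne0$ and passes through $\xi_0(1/2)$ once per period.

Add to $f$ polynomials multiplied by a fixed periodic cutoff, and vary the constant inputs. This gives 1-periodic trajectories $\xi_a$, affine in $a$, with $\xi_a(1/2)=\xi_0(1/2)+a$. Restrict $a$ to the $(D-1)$-dimensional space $\xi_0'(1/2)^\perp$.

The map $(t,a)\mapsto\xi_a(t)$ has an invertible differential at $(1/2,0)$, so it is bi-Lipschitz nearby. By compactness, the rest of the orbit stays away from $\xi_0(1/2)$. Hence, for a small $\delta_0\le1/8$ and $W=[1/2-\delta_0,1/2+\delta_0]$,

$$|\xi_a(t)-\xi_{a'}(t')|\ge c\,(|a-a'|+|t-t'|)\qquad(t\in W,\ t'\in[0,1],\ |a|,|a'|\le\delta_0).\tag{8}$$

For small $f$ and $\delta_0$, also $|u_a|,|u_a'|\le1/2$, and $|v_r'|\ge c$ whenever $|t-1/2|\le2\delta_0$.

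Choose $2N$ parameters with spacing at least $cN^{-1/(D-1)}$. Then Eq. (6) holds with $E_a=(W+\mathbb Z)\cap[0,T]$ and $\eta=cN^{-1/(D-1)}$.

### 4.2. Case 2: Small loops with one degree of freedom

Let $r=T=1$. In this case each trajectory passes repeatedly through one small cell.

Fix a smooth $\chi\le0$ supported in $[0,1]$, with $\chi'<0$ on $(0,1/2)$, $\chi'>0$ on $(1/2,1)$, and $|\chi'|\le1/8$. For small $\theta>0$, define

$$\mathcal P(s)=\chi(8s+1)+\theta^{\alpha+1}\sum_{l\ge0}\chi(s/\theta-2l),\qquad g_0(x,v,u)=\mathcal P'(u_1).\tag{9}$$

Then $|g_0|\le1$, and its Lipschitz and Hölder constants are bounded uniformly in $\theta$.

Measure time and $u_1$ in units of $\theta$, velocity in units of $\theta^{\alpha+1}$, and position in units of $\theta^{\alpha+2}$. For $u_1\ge0$, the equation becomes

$$x''=\sum_{l\ge0}\chi'(u_1-2l),\qquad|u_1'|\le1.$$

The force vanishes on each *plateau* $[2l+1,2l+2]$. It is positive just to the left and negative just to the right.

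A *kick* moves $u_1$ from a plateau point to depth at most $1/4$ in a neighboring zone, waits, and returns. By continuity, a kick can change the velocity monotonically by any amount in $[-3,3]$, in time at most a constant $t_*\ge1$.

**The loop.** Fix $X\in8t_*\mathbb Z$, $V\in[1,2]$, and a plateau point $U$. Starting from $x=X-2t_*$, $v\in[-1,0]$ and $u_1=U$, repeat these steps:

1. Kick to velocity $V$. Throughout this step $x\le X$.
2. Coast to $x=X+1$.
3. Kick to velocity $-1$. While $v>0$ in this step, $x\ge X+1$.
4. Coast back to $x=X-2t_*$.

Each loop has bounded duration and stays in $[X-4t_*,X+3t_*]$. Let $E_a$ be the set of times in step 2 with $x\in[X+1/3,X+2/3]$. Each loop contributes at least $1/6$ to its scaled length.

**The approach.** In the original units, first increase $u_1$ from $-1/8$ to $\theta U\le1/8$ at a constant speed $\varsigma\in[1/2,1]$. This takes time at most $1/2$, and $v=\mathcal P(u_1)/\varsigma\le0$ throughout. The motion ends at rest at $x=-J/\varsigma^2$, where

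$$J=\int_{-1/8}^{\theta U}|\mathcal P|\in[J_0,2J_0],\qquad J_0=\tfrac18\int|\chi|.$$

Therefore every loop with $\theta^{\alpha+2}(X-2t_*)\in[-4J_0,-2J_0]$ can be reached without positive velocity.

**Separation.** Put $\eta=\theta^{\alpha+2}/3$. Use all reachable $X$. Choose $\theta^{\alpha+1}V$, $\theta U$, and the remaining constant inputs on the grid $3\eta\mathbb Z$ within their allowed ranges. The number of resulting inputs $u_a\in K$ is at least

$$c\,\eta^{-1}\cdot\theta^{-1}\cdot\eta^{-p}\ge c\eta^{-d}.$$

A point at distance less than $\eta$ from $\xi_a(E_a)$ has positive velocity and scaled position in $(X,X+1)$. A trajectory can pass through it only in step 2 of a loop with the same $X$. The grid spacing then forces all its other parameters to agree with those of $a$. This proves Eq. (6).

In the original units, $E_a\cap[1/2,3/4]$ has length at least $c$. Finally, $\theta$ can be chosen so that there are at least $2N$ inputs and $\eta\asymp N^{-1/d}$.

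## 5. Conclusions

The sample complexity of a forced second-order system is governed by how long its trajectories can remain in small cells of state–input space. The relation $x'=v$ saves exactly one dimension when $r\ge2$. With one degree of freedom, small loops restore a fraction $1/(\alpha+2)$ of it unless stability excludes them. In the worst case, one output value per record gives the same exponent as observing the whole state.

A logarithmic gap remains for $2\alpha\ge d$, and an $N^{o(1)}$ gap for globally stable systems with $r=1$. The constants may be exponential in $M\tau$. The optimal learners search within the prescribed class, and no claim is made about efficient training or about unconstrained empirical risk minimization.

## Appendix A. Proofs for Lemmas and Theorems in Section 3

Four published results are used.

- **Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For a seminorm on $\mathbb R^n$ and a standard Gaussian vector $\Xi$, the Euclidean unit ball has $\varepsilon$-entropy at most $C(\mathbb E\|\Xi\|/\varepsilon)^2$, with $C$ absolute.
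- **Hölder entropy** (Kolmogorov and Tikhomirov, 1959). A ball of radius $B$ in $C^\alpha$ on a fixed cube of $\mathbb R^n$ has uniform $\varepsilon$-entropy at most $C(B/\varepsilon)^{n/\alpha}$.
- **Algebraic tubes** (Wongkew, 1993). Take a nonzero polynomial of degree at most $k$ on $\mathbb R^p$ and $0<\theta\le\lambda$. In a cube of side $\lambda$, the points within $\theta$ of its zero set have volume at most $C(k,p)\theta\lambda^{p-1}$.
- **Varshamov–Gilbert bound** (Tsybakov, 2009, Lemma 2.9). For $n\ge8$, there are at least $2^{n/8}$ binary words of length $n$ at pairwise Hamming distance at least $n/8$.

The inequalities $H_\rho(\varepsilon/2)\le CH_\rho(\varepsilon)$ and $\sum_{j\ge0}H_\rho(2^j\varepsilon)\le2H_\rho(\varepsilon)$ are used throughout. The sets being covered are bounded, so it suffices to treat $\varepsilon\le1$.

### A.1. Proof of Lemma 1

For $I\in\mathcal D_\eta$, put $w=\max_i\inf_I|v_i|$. Then $w=m\eta$ for an integer $0\le m\le R/\eta$. If $m=0$, use $\omega_I\le\tau$. Otherwise, up to sign, some coordinate satisfies $w\le v_i\le2w$ on $I$.

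Call a time interval a *return* if an arc is in $I$ at both endpoints and has $v_i\le w/2$ somewhere between them. Let $\theta_I$ be the infimum of the lengths of returns, truncated at 1.

During a return, $v_i'$ vanishes at the minimum of $v_i$. Since $v'=g(\xi)$ is $C$-Lipschitz in time,

$$\theta_I\ge c\sqrt w.\tag{10}$$

Two visits to $I$ less than $\theta_I$ apart have $x_i'>w/2$ between them, so they are at most $2\eta/w$ apart. Dividing the arc into intervals of length $\theta_I/2$ gives

$$\omega_I\le C\min\{1,\ \eta/(w\theta_I)\}.\tag{11}$$

*The case $r\ge2$.* At most $C\eta^{-r-p}(m+1)^{r-1}$ cubes have a given $m$. Equations (10) and (11) yield

$$\sum_I\omega_I\le C\eta^{-r-p}\Big(1+\eta^{-1/2}\sum_{1\le m\le R/\eta}m^{r-5/2}\Big)\le C\eta^{-(2r+p-1)}.$$

*The case $r=1$.* Fix an $(x,v)$-square with $w>0$ and a point $x_0$ of its position interval. Put $G(u)=g(x_0,0,u)$. Let $\phi(\theta)$ be the fraction of the cubes over this square with $\theta_I<\theta$. The claim is

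$$\phi(\theta)\le C\theta\,(\theta/w)^{1/\alpha}.\tag{12}$$

It suffices to consider $\theta\le1/(48M)$ with $\phi(\theta)>0$. Then $\eta\le w\le C\theta^2$ by Eq. (10).

Take a return of length less than $\theta$, and let $V\ge w$ be the maximum of $|v|$ during it. The velocity both rises and falls by at least $V/8$. For $V\le4w$ this follows from the visit to $w/2$, and for $V>4w$ from the visit to $\pm V$. Hence $v'$ takes values at least $V/(8\theta)$ and at most $-V/(8\theta)$.

Throughout the return $|x-x_0|\le2V$, so $|v'-G(u)|\le3MV\le V/(16\theta)$. Put $A=w/(16\theta)\le C$. It follows that, within distance $C_1\theta$ of every point of the input projection of $I$, the function $G$ takes a value at least $A$ and a value at most $-A$.

Choose $\lambda=cA^{1/\alpha}\le1$ so that, on every cube of side $3\lambda$, $G$ differs from its Taylor polynomial of degree $k$ by less than $A$. If $C_1\theta>\lambda$, Eq. (12) is trivial.

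Otherwise, cover $[-R,R]^p$ by $C\lambda^{-p}$ cubes of side $\lambda$. In each one, the points just described lie within $C_1\theta$ of a sign change of the Taylor polynomial of the tripled cube. By the algebraic tube bound, their total volume is at most $C\theta/\lambda$. This proves Eq. (12).

The average of $1/\theta_I$ over the square is therefore

$$\int_0^\infty\phi(\theta)\theta^{-2}\,d\theta\le Cw^{-1/(\alpha+1)},$$

where $\phi\le1$ is used for $\theta\ge w^{1/(\alpha+1)}$. Equation (11) now gives

$$\sum_I\omega_I\le C\eta^{-p-1}\Big(1+\sum_{m\ge1}\min\big\{1,\ \eta^{-\frac1{\alpha+1}}m^{-\frac{\alpha+2}{\alpha+1}}\big\}\Big)\le C\eta^{-p-1-\frac1{\alpha+2}}.$$

*The globally stable case with $r=1$.* Under a constant input $u\in[-1,1]^p$, the state $(x,0)$ moves by at most $C|g(x,0,u)|$ in time $\tau$. Thus Eq. (2) implies

$$|x-\tilde x|\le C\big(|g(x,0,u)|+|g(\tilde x,0,u)|\big).$$

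If $\theta_I<\theta\le1$, the acceleration vanishes during a return of length less than $\theta$, and $w\le C\theta^2$. Hence $|g(x,0,u)|\le C\theta$ on $I$. Over a fixed $(v,u)$-cube, such cubes form a fraction at most $C\theta$. Since $\theta_I\ge c\sqrt\eta$, the average of $1/\theta_I$ is at most $C\ln(2/\eta)$. Summing Eq. (11) over $m$ contributes one more logarithm. ∎

### A.2. Proof of Lemma 2

Treat each component of $g$ separately. Let $\pi_j$ be its piecewise Taylor polynomial of degree $k$ at the centers $\xi_I$ of $\mathcal D_{2^{-j}}$. Then $|g-\pi_j|\le C2^{-j\alpha}$ on $Q$. Choose $J$ with $2^{-J\alpha}\asymp\varepsilon$ so that replacing $g$ by $\pi_J$ changes every arc integral by at most $\varepsilon/2$.

With $\pi_{-1}=0$, expand $\pi_j-\pi_{j-1}$ in the functions $\mathbf 1_I(\xi)\,[2^j(\xi-\xi_I)]^{m}$, where $m$ is a multi-index of order at most $k$. By equivalence of norms on polynomials, the coefficients satisfy $|c_{I,m}|\le C2^{-j\alpha}$.

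Let $a_{I,m}(\xi)$ be the integral of this basis function along the arc $\xi$. Its absolute value is at most the time spent in $I$. After discarding cubes with $\omega_I=0$, at each level

$$\sum_{I,m}a_{I,m}(\xi)^2/\omega_I\le\sum_{I,m}|a_{I,m}(\xi)|\le C.\tag{13}$$

Set $\lambda_j=2^{j(d/2-\alpha)}$ and $S=\sum_{j=0}^J\lambda_j$, and define the linear map

$$\mathcal Ab=\sum_{j=0}^J\ \sum_{I\in\mathcal D_{2^{-j}},\,m}b_{I,m}\sqrt{\lambda_j/\omega_I}\;a_{I,m}.$$

The arc integral of $\pi_J$ equals $\mathcal Ab$ for $b_{I,m}=c_{I,m}\sqrt{\omega_I/\lambda_j}$. Lemma 1 gives

$$|b|^2\le C\sum_{j=0}^J2^{j(d-2\alpha)}/\lambda_j=CS.$$

By Eq. (13), $\mathcal A\Xi$ has variance at most $CS$ on every arc. Hence $\mathbb E\|\mathcal A\Xi\|_{L^\rho(P)}\le C\sqrt{\rho S}$. The dual Sudakov inequality bounds the required entropy by $C\rho S^2/\varepsilon^2$.

Finally, $S^2\le C\varepsilon^{2-d/\alpha}$ if $2\alpha<d$, and $S\le J+1$ otherwise. ∎

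### A.3. Proof of Lemma 3

The arcs now depend on the unknown force. They are therefore localized one scale at a time.

Shift each $s_i$ to zero and put $L=M+1$. For families $z=(z_i)$ of curves $z_i=(x_i,v_i)$, define

$$\|z\|_*^\rho=\frac1n\sum_i\int_0^{\tau_i}e^{-8L\rho s}|z_i(s)|^\rho\,ds,\qquad(\mathcal V_gz)_i(s)=\zeta_i+\int_0^s\big(v_i,\,g(z_i,u_i)\big).$$

By Young's convolution inequality, $\mathcal V_g$ is a $1/8$-contraction in this norm. The family of solutions $z^g$ is its fixed point.

Suppose a set $\mathcal G$ of forces has solutions of diameter at most $\Delta$. Choose $g_0\in\mathcal G$. Then

$$\|z^g-\mathcal V_gz^{g_0}\|_*\le\Delta/8\qquad(g\in\mathcal G).$$

The family $\mathcal V_gz^{g_0}$ depends on $g$ only through integrals along arcs of $g_0$, and the measure defining $\|\cdot\|_*$ has mass at most one. By Lemma 2, $\mathcal G$ splits into at most $\exp(CH_\rho(\Delta))$ parts on which $\mathcal V_gz^{g_0}$ has diameter at most $\Delta/4$. On each part, the solutions have diameter at most $\Delta/2$.

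Starting from $\Delta=C$ and iterating gives at most $\exp(CH_\rho(\varepsilon))$ parts with solution diameter at most $\varepsilon$.

In each final part, choose $g_0$ again. By Hölder's inequality, the endpoint vectors of $z^g=\mathcal V_gz^g$ and $\mathcal V_gz^{g_0}$ differ by at most $C\varepsilon$ in $\|\cdot\|_{n,\rho}$. Lemma 2, applied to the uniform measure on the $n$ full arcs of $g_0$, covers the latter vectors with entropy $CH_\rho(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

### A.4. Proof of Lemma 4

Put $t_{i,j}=\max(t_i-j\tau,0)$, and let $Z_j\in\Omega^n$ collect the true states at these times. Choose $m$ with $2^m\varepsilon\ge1$ and set $\hat Z_m=0$.

Given $\hat Z_{j+1}\in\Omega^n$, Lemma 3 provides a $2^j\varepsilon$-net for its possible images under the flows over $[t_{i,j+1},t_{i,j}]$. Take the net point nearest to the image under $g$. Project its entries onto $\Omega$, and reset to zero those with $t_{i,j}=0$. Call the result $\hat Z_j$. Neither modification increases the distance to $Z_j$.

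If $t_{i,j+1}=0$, the $i$th entry starts without error. Otherwise Eq. (2) applies. Thus

$$\|Z_j-\hat Z_j\|_{n,\rho}\le\tfrac14\|Z_{j+1}-\hat Z_{j+1}\|_{n,\rho}+2^j\varepsilon,$$

and $\|Z_0-\hat Z_0\|_{n,\rho}\le C4^{-m}+2\varepsilon\le C\varepsilon$.

The logarithm of the number of possible $\hat Z_0$ is at most $C\sum_jH_\rho(2^j\varepsilon)\le CH_\rho(\varepsilon)$. The readouts are $M$-Lipschitz and have uniform entropy at most $C\varepsilon^{-r/\alpha}\le CH_\rho(\varepsilon)$. Combining the two covers proves the lemma. ∎

### A.5. Proof of Lemma 5

The proof applies the classical double-sample argument of Vapnik and Chervonenkis to level sets; compare Srebro et al. (2010). Put

$$Y_\gamma=\sup_e\,[P(e>\gamma)-2P_N(e>\gamma/3)].$$

Integration over levels gives $Y\le\int_0^b2\gamma Y_\gamma\,d\gamma$.

By Jensen's inequality, replacing $P$ by an independent empirical measure $P_N'$ can only increase $\mathbb E\exp(NY_\gamma/3)$. Condition on the $N$ unordered pairs of sample points, and fix an $\varepsilon$-net on these $2N$ points.

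If $\tilde e$ approximates $e$, at most $2N(3\varepsilon/\gamma)^\rho$ points have $|e-\tilde e|>\gamma/3$. With $A=\{\tilde e>2\gamma/3\}$,

$$P_N'(e>\gamma)-2P_N(e>\gamma/3)\le P_N'(A)-2P_N(A)+4(3\varepsilon/\gamma)^\rho.$$

The pairs are ordered independently and uniformly, and $[\exp(1/3)+\exp(-2/3)]/2<1$. Hence $\mathbb E\exp\{N[P_N'(A)-2P_N(A)]/3\}\le1$ for each $A$.

Summing over the net, and also using $Y_\gamma\le1$, yields $\mathbb E\exp[N(Y_\gamma-\psi(\gamma))/3]\le1$. Jensen's inequality for the probability measure $2\gamma\,d\gamma/b^2$ finishes the proof. ∎

### A.6. Proof of Theorem 1

The class is separable in the uniform norm, so a countable dense subclass suffices. Apply Lemmas 4 and 5 to $e(u,t)=|Fu(t)-\Phi u(t)|$, with $P$ the product of $\mu$ and the uniform law on $[0,T]$.

Markov's inequality gives Eq. (5) for $\hat\ell_1$, with $\bar\psi$ in place of $\Delta_N$. Since $\hat\ell$ is the expectation of $\hat\ell_1$ over the times $t_i$, Jensen's inequality gives the same exponential moment bound for $\hat\ell$. It remains to bound $\bar\psi$.

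If $m=d/\alpha>2$, fix $\rho$ with $m'=m\rho/(m+\rho)>2$, and put $\varepsilon_N=N^{-1/m}$. Balancing the two terms in $\psi$ gives $\psi(\gamma)\le C\min\{1,(\varepsilon_N/\gamma)^{m'}\}$. Thus $\bar\psi\le C\varepsilon_N^2$.

If $2\alpha\ge d$, take $\rho=2+\ln N$ and $\varepsilon=\gamma/9$. Then $\psi(\gamma)\le C\ln^3N/(N\gamma^2)$ for $N^{-1/2}\le\gamma\le b$, so $\bar\psi\le C\ln^4N/N$. ∎

### A.7. Proof of Theorem 2

Take $2N$ inputs from Case 1 for part (a), and from Case 2 for part (b). Let $h(x)=x_1e_1$.

Mollify the indicator of the $\eta/4$-neighborhood of $\xi_a(E_a)$ at radius $\eta/8$. The resulting function $b_a$ has values in $[0,1]$, equals one within $\eta/8$ of that set, and vanishes beyond $3\eta/8$. Its derivatives of order $j\le k+1$ are $O(\eta^{-j})$. The supports are disjoint by Eq. (6). For $\sigma\in\{0,1\}^{2N}$ and a small constant $\kappa>0$, define

$$g_\sigma=g_0+\kappa\eta^\alpha e_1\sum_a\sigma_ab_a.\tag{14}$$

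*Membership in the class.* The Lipschitz and Hölder constants of the added term are at most $C\kappa$, so $g_\sigma\in\mathcal H^\alpha$ for $M\ge M_0$.

In Case 1, the unperturbed states lie in $[-1,1]^{2r}$ for all $u\in K$, since $se^{-s}$ and its derivative have $L^1$ norms at most one. For $\tau\ge\tau_0$, the unperturbed time-$\tau$ flow is a $1/8$-contraction. For small $\kappa$, the perturbed states lie in $\Omega$, and Grönwall's inequality gives Eq. (2) globally.

In Case 2, $|g_\sigma|\le2$ keeps the states in $\Omega$, and Eq. (2) is void.

*Each record carries one bit.* In both cases $g_0$ is affine in the state. By variation of constants, the perturbed trajectory under $u_a$ stays within $C\kappa\eta^\alpha\le\eta/8$ of $\xi_a$, uniformly in $T$. It misses all the other supports and therefore depends only on $\sigma_a$. Moreover, $b_a=1$ along it at times in $E_a$.

The first coordinates of its two possible outputs satisfy

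$$y_a^1(t)-y_a^0(t)\ge\kappa\eta^\alpha\int_{E_a\cap[0,t]}\Lambda(t-s)\,ds\ge0,\tag{15}$$

where $\Lambda(s)=se^{-s}$ in Case 1 and $\Lambda(s)=s$ in Case 2. The integral is at least $c$ for $t\ge7/8$. Hence $\|y_a^1-y_a^0\|_{L^2}^2\ge cT\eta^{2\alpha}$.

*The risk.* Let $\mu$ be uniform on the $2N$ inputs, and draw $\sigma$ uniformly. With probability at least $1/2$, a test input is absent from the training set. Its bit is then independent of all observed trajectories, so the expected squared prediction error is at least $\|y_a^1-y_a^0\|_{L^2}^2/4$. Substituting the values of $\eta$ from Section 4 proves part (b) and the first term of part (a).

For the term $T/N$, choose uniformly between system (7) and the same system with its input disconnected. Give $u\equiv e_1$ probability $1/(2N)$ and $u\equiv0$ the remaining probability. With probability at least $1/2$, all training inputs are zero and the systems are indistinguishable. Their outputs under $u\equiv e_1$ differ by $1-(1+t)e^{-t}$, whose squared $L^2$ norm is at least $cT$. The risk is therefore at least $cT/N$. ∎

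### A.8. Proof of Corollary 1

Enumerate a uniformly dense subset of the class and select its first member with $\hat\ell_1\le T/N$. Integrating the tail in Theorem 1 bounds its expected error by $CT\Delta_N$.

One-hidden-layer ReLU MLPs approximate its force and readout arbitrarily well on compact neighborhoods of all its trajectories (Leshno et al., 1993). By Grönwall's inequality, some ReLU oscillator approximates the selected operator uniformly within $N^{-1/2}$. This oscillator has the same order of error.

For $\mathcal S^\alpha_{\rm glob}$ with $r=1$ and $T>\tau$, restrict the forces in Section A.3 to that subclass. Every reference force $g_0$ then satisfies the second bound in Lemma 1. The proof of Theorem 1 consequently applies with any exponent $d>p+1$, with constants depending on that exponent.

All lower bounds follow from Theorem 2. ∎

### A.9. Proof of Theorem 3

If two forces satisfying Assumption 3 differ by at most $\varepsilon$ on $Q$, each time window adds at most $C\varepsilon$ to the distance between their states. Equation (2) divides the inherited distance by four. Thus

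$$\sup_{u\in K}\|Fu-\tilde Fu\|_{L^\infty}\le C\Big(\sup_Q|g-\tilde g|+\sup_{[-R,R]^r}|h-\tilde h|\Big).\tag{16}$$

Barron balls have entropy exponent below two. This phenomenon is known (see Siegel and Xu, 2024), and a short proof is included. Split Eq. (3) at the frequencies $B=\varepsilon^{-1/(2D)}$ and $1/\varepsilon$.

- The low-frequency part has $C^D(Q)$ norm at most $CB^{D-1}$, and hence entropy at most $C\varepsilon^{-3/2}$.
- The high-frequency part is bounded by $2M\varepsilon$.
- The middle part has total variation at most $M/B$. Sample frequencies and phases from its normalized variation measure, as in Maurey's method. Hoeffding's inequality on a grid of mesh $\varepsilon^2$ shows that $n=\lceil C(B\varepsilon)^{-2}\ln(2/\varepsilon)\rceil$ terms approximate it uniformly within $C\varepsilon$. Rounding their parameters costs entropy $Cn\ln(2/\varepsilon)$.

The same argument covers the readout. By Eq. (16), $\mathcal S^{\rm B}$ has uniform entropy at most $C\varepsilon^{-m}$, with $m=2-1/(2D)$.

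In Lemma 5, take $\rho=2+\ln N$ and $\varepsilon=\gamma/9$. Then $\psi(\gamma)\le C\gamma^{-m}/N$ and $\bar\psi\le C/N$. Sections A.6 and A.8 give the upper bounds.

Linear maps satisfy Eq. (3), since the Fourier moment of $\xi_i\chi_0(\xi/R')$ is independent of $R'$ for a fixed smooth cutoff $\chi_0$. The two linear systems at the end of Section A.7 therefore give the lower bound. ∎

### A.10. Proof of Theorem 4

The upper bound follows from Eq. (16) and Hölder entropy. For the lower bound, the inputs of Case 1 are modified to visit selected cells.

Choose $\asymp\eta^{1-D}$ parameters $a$ and $m\asymp1/\eta$ times $t_l\in W$, both $\eta$-separated. Fix a smooth function $\varsigma$ supported in $(-1/2,1/2)$, with integral zero and $\varsigma(0)=1$. For $S\subset\{1,\dots,m\}$, set

$$u_{a,S}=u_a+\kappa_1\eta\sum_{l\in S}\varsigma\big((t-t_l)/\eta\big)e_1.$$

For small $\kappa_1$, these inputs lie in $K$. The added input has a primitive of size $O(\eta^2)$, so it changes the state of system (7) by $O(\eta^2)$. Let $\zeta_{a,l}$ be $\xi_a(t_l)$ shifted by $\kappa_1\eta$ in the first input coordinate.

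Take $\kappa_2$ much smaller than $\kappa_1$, and $\eta$ small. Suppose the trajectory of $u_{a,S}$ comes within $\kappa_2\eta$ of $\zeta_{a',l}$ at a time $t\le1$. Equation (8) forces $a'=a$ and $|t-t_l|<\eta/2$. The coordinate $v_r$ then gives $|t-t_l|\le C\kappa_2\eta$, and the first input coordinate forces $l\in S$. Conversely, for $l\in S$ the trajectory spends time at least $c\eta$ within $\kappa_2\eta/8$ of $\zeta_{a,l}$.

As in Eq. (14), attach a bump of height $\kappa\eta^\alpha\sigma_{a,l}$ to each $\zeta_{a,l}$, constant within radius $\kappa_2\eta/4$ and supported within radius $\kappa_2\eta/2$. For small $\kappa$, these systems belong to $\mathcal S^\alpha$, and their trajectories move by at most $\kappa_2\eta/8$.

Suppose $\sigma$ and $\sigma'$ differ in at least one eighth of their entries. After exchanging them if necessary, some $a$ has at least $m/16$ indices in

$$S=\{l:\sigma_{a,l}=1,\ \sigma'_{a,l}=0\}.$$

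Under $u_{a,S}$, system $\sigma'$ meets no active bump before time 1, whereas system $\sigma$ spends time at least $c$ at full bump height. As in Eq. (15), their outputs at time 1 differ by at least $c\eta^\alpha$. The Varshamov–Gilbert bound supplies $\exp(c\eta^{-D})$ such systems. ∎

### A.11. Proof of Corollary 2

Use Case 1 and the systems (14). When $p=1$, the output $x_1$ of system (7) determines the input, and hence $a$. The map $a\mapsto y_a^0$ is therefore affine and injective. By periodicity, distinct selected parameters satisfy $\|y_a^0-y_{a'}^0\|_{L^2}\ge c\sqrt T\eta$.

Let $\Psi$ give the orthonormal coordinates of the projection onto the span of the $y_a^0$ and the constant function $e_1$. This span has dimension at most $D+1$. Pairing Eq. (15) with the normalized constant function, and using the bound on the perturbed trajectory, gives

$$c\kappa\sqrt T\eta^\alpha\le|\Psi y_a^1-\Psi y_a^0|\le C\kappa\sqrt T\eta^\alpha.$$

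For small fixed $\kappa$, all $4N$ possible atoms are thus $c\sqrt T\eta^\alpha$-separated. The laws $\nu_\sigma$ of the quantity of interest satisfy

$$W_1(\nu_\sigma,\nu_{\sigma'})\ge c\sqrt T\eta^\alpha\,\frac{\#\{a:\sigma_a\ne\sigma_a'\}}{2N}.$$

Draw $\sigma$ uniformly, and obtain $\sigma'$ by resampling the bits of the unobserved inputs. Given the data, $\sigma$ and $\sigma'$ have the same law and differ in at least $N/2$ entries on average. The triangle inequality gives $\mathbb EW_1(\hat\nu,\nu_\sigma)\ge c\sqrt T\eta^\alpha$. Jensen's inequality and $\eta\asymp N^{-1/(2r)}$ complete the proof. ∎
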